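# Near Convexity of Conic Chance Constraints under Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic chance constraint whose random data multiply the decision variables is in general not convex, even for normal data. We bound how far from convex it can be. Suppose that the data are jointly log-concave and that the cone has a logarithmically homogeneous self-concordant barrier with parameter $\nu$. We prove that **(a)** every convex combination of solutions with violation probability at most $\epsilon$ has violation probability at most $C\nu\epsilon$, where $C$ is an absolute constant; **(b)** in a real-arithmetic oracle model, and up to an arbitrarily small tolerance, a randomized algorithm polynomial in the size of the problem and in $1/\epsilon$ attains the optimal value for level $\epsilon$ with violation probability $O(\nu\epsilon\ln(N/\epsilon))$, where $N$ is the number of random parameters; and **(c)** for products of nonnegative orthants, second order cones and semidefinite cones, the order $\nu$ in (a) is best possible. For each fixed cone of this kind with $\nu\ge2$, and fixed $\epsilon<1/2$, it is NP-hard to guarantee any fixed violation probability below $1-(1-\epsilon)^\nu$ for a system of such constraints.

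**Key words.** Chance Constraints – Conic Optimization – Log-Concave Measures

## 1. Introduction

A conic optimization problem with random data and prescribed probabilities of infeasibility has the form

$$
\begin{aligned}
\max\ & c'x\\
\text{s.t. } & \mathrm P\big(\mathcal A_i(x,\tilde z)\notin K_i\big)\le\epsilon_i,\qquad i\in I,\\
& x\in X.
\end{aligned}\tag{1}
$$

Here $X\subseteq\mathbb R^n$ is convex, $\tilde z\in\mathbb R^N$ is random and each $K_i$ is a convex cone. The map $\mathcal A_i$ is affine in each argument separately, so every coefficient of the constraint may be uncertain. We call the probability in (1) the *risk* of $x$. For a single constraint, $\mathcal X_\epsilon$ denotes the set of all $x$ with risk at most $\epsilon$.

Because $\mathcal X_\epsilon$ need not be convex, it is usually replaced by a convex subset. Bertsimas and Sim [5] constructed such a subset for every cone, under normal perturbations. Their construction measures perturbations in a norm attached to an interior point $V$ of the cone. It guarantees that the solutions retained are safe, but not that the safe solutions are retained. They also observed that treating $V$ as a variable forfeits convexity. This leaves two questions about convex approximations of (1) in general.

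**(a)** What is the unavoidable loss? A convex set between $\mathcal X_\epsilon$ and $\mathcal X_{\kappa\epsilon}$ exists exactly when

$$\operatorname{conv}\mathcal X_\epsilon\subseteq\mathcal X_{\kappa\epsilon}.\tag{2}$$

We ask for the smallest $\kappa$ that works for all data.

**(b)** Can an efficient algorithm achieve a comparable factor? It should reach the optimal value of (1) with risks at most $\kappa\epsilon_i$.

The earlier results known to us are the following.

1. **Right-hand side uncertainty.** If $\mathcal A$ is jointly affine in $(x,z)$ and $\tilde z$ is log-concave, then $\kappa=1$ by a theorem of Prékopa [21]. Products of decisions and random parameters are excluded.

2. **Linear constraints.** For one inequality and $\epsilon\le1/2$, the set $\mathcal X_\epsilon$ is convex under normal data (Kataoka [12]) and under symmetric log-concave data (Lagoa et al. [13]). Bonferroni's inequality then gives $\kappa\le r$ for $r$ inequalities. Lubin et al. [18] proved convexity for a two-sided inequality with normal data.

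3. **Quadratic and semidefinite constraints.** A nonconvex quadratic example with normal data appears in [18]. Safe convex approximations were developed by Nemirovski and Shapiro [19], Ben-Tal and Nemirovski [4] and So [23], among others. Convexity can also hold for $\epsilon$ below a threshold that depends on the instance (see Laguel et al. [14]). These results do not supply a uniform factor in (2).

4. **General cones.** Carathéodory's theorem and the union bound give $\kappa\le n+1$. The scenario approach of Calafiore and Campi [7] realizes a factor of order $n$ with constant probability. Both bounds grow with the number of decision variables, however simple the cone.

We show that the barrier parameter of a cone plays the role that the number of inequalities plays in Bonferroni's inequality. Let $K$ be a proper cone with a logarithmically homogeneous self-concordant barrier of parameter $\nu$. If the random vectors $Z_1,\dots,Z_M$ have a log-concave joint distribution, then

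$$\mathrm P(Z_1+\dots+Z_M\notin K)\le C\nu\max_j\mathrm P(Z_j\notin K).\tag{3}$$

The constant $C$ does not depend on $M$, on the dimension or on the distribution. Hence (2) holds with $\kappa=C\nu$. This is an absolute constant for a second order cone of any dimension, and is of order $m$ for an $m\times m$ matrix inequality. Both orders are optimal.

The proof also produces cutting planes. These answer question (b) with one additional logarithmic factor, given samples of $\tilde z$ and standard oracles for the cone.

Section 2 describes the model and collects the known facts that we use. Section 3 proves (3). Section 4 gives the algorithm, Section 5 gives the lower bounds, and Section 6 concludes.

## 2. The model

### 2.1. Log-concave perturbations

Throughout, the distribution $\mu$ of $\tilde z$ is *log-concave*:

$$\mu\big((1-t)A+tB\big)\ge\mu(A)^{1-t}\mu(B)^t\tag{4}$$

for Borel sets $A,B$ and $t\in(0,1)$. Examples are normal distributions, uniform distributions on convex bodies and products of exponential distributions. We assume neither independence nor symmetry. Log-concavity is preserved by affine maps and by conditioning on convex sets.

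A log-concave measure has a log-concave density on the affine hull of its support [6]. The case of a point mass is trivial. After an affine change of parameters, we may therefore make the following normalization.

**Assumption 1.** *The vector $\tilde z\in\mathbb R^N$ has a log-concave density, mean zero and identity covariance.*

We write $\|z\|$ for the Euclidean norm and $t_\pm=\max\{\pm t,0\}$.

**Proposition 1.** *Under Assumption 1:*

**(a)** *$\mu((1+t)A)\le e^{2Nt}\mu(A)$ for every Borel set $A$ and every $t\ge0$.*

**(b)** *Every closed convex set of measure at least $5/6$ contains the ball $\{\|z\|\le1/5\}$.*

The proof is in Appendix A. We also use the localization method of Lovász and Simonovits [16], in the following form.

**Proposition 2** (Fradelizi and Guédon [10]). *Let $D\subset\mathbb R^N$ be compact and convex, and let $u,L$ be bounded upper semicontinuous functions on $D$. Consider the log-concave probability measures $\pi$ on $D$ with $\int u\,d\pi\ge0$, and suppose that one exists. The maximum of $\int L\,d\pi$ over these measures is attained at a point mass, or at a measure on a segment whose density is the exponential of an affine function.*

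### 2.2. Cones, barriers and related norms

Let $K$ be a proper cone in a Euclidean space $\mathbb E$; that is, $K$ is closed, convex and pointed, with nonempty interior. Its dual cone is $K^*$, and $U\preceq W$ means $W-U\in K$. For $V\in\operatorname{int}K$, the construction of [5] uses

$$\|W\|_{K,V}=\min\{t:-tV\preceq W\preceq tV\}$$

and the concave function

$$f_V(W)=\max\{t:W\succeq tV\}=\min\{\langle\phi,W\rangle:\phi\in K^*,\ \langle\phi,V\rangle=1\}.\tag{5}$$

**Assumption 2.** *The cone $K$ is proper and has a self-concordant barrier $F$ with $F(tV)=F(V)-\nu\ln t$ for all $t>0$.*

Necessarily $\nu\ge1$ [20], and every proper cone has such a barrier with $\nu\le\dim\mathbb E$ [11]. We set $F=+\infty$ outside $\operatorname{int}K$ and write $\psi(V)=-\nabla F(V)$.

**Table 1.** Barriers for the standard cones. Parameters add under Cartesian products.

| Cone | $F$ | $\nu$ |
|---|---|---|
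| $\mathbb R^r_+$ | $-\sum_j\ln v_j$ | $r$ |
| Second order cone | $-\ln(t^2-v'v)$ | $2$ |
| $m\times m$ semidefinite cone | $-\ln\det V$ | $m$ |

**Proposition 3** (see [20]). *For $V\in\operatorname{int}K$:*

**(a)** *$\psi(V)\in K^*$ and $\langle\psi(V),V\rangle=\nu$.*

**(b)** *$W\preceq\langle\psi(V),W\rangle V$ for all $W\in K$.*

**(c)** *The function $\exp(-F/\nu)$ is concave on $\operatorname{int}K$.*

Appendix A recalls the argument. Part (b) says that, on the cone, the norm $\|\cdot\|_{K,V}$ is dominated by a linear function whose value at $V$ is $\nu$. We will take $V$ to be the *realized* slack of a constraint, so that it changes with $z$.

### 2.3. Slack maps

For fixed $x$, the slack $\mathcal A(x,\cdot)$ belongs to the vector space $\mathcal L$ of affine maps from $\mathbb R^N$ to $\mathbb E$. Define

$$p(Z)=\mathrm P(Z(\tilde z)\notin K),\qquad\mathcal F_\epsilon=\{Z\in\mathcal L:p(Z)\le\epsilon\}.$$

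Points of $\mathbb E$ are identified with constant maps. Inside probabilities and expectations we omit the argument $\tilde z$. Every $S\in\mathcal L$ satisfies

$$S(z)+sS(0)=(1+s)\,S\big(z/(1+s)\big),\qquad s\ge0.\tag{6}$$

Thus adding $sS(0)$ dilates the set $\{z:S(z)\in K\}$ by the factor $1+s$.

Suppose that $S(0)\in\operatorname{int}K$. Then this set contains a neighborhood of the origin. By Proposition 1(a), $p(S+sS(0))$ is continuous in $s$ and decreases to zero. The same proposition gives $\mathrm P(S\in\operatorname{int}K)=1-p(S)$.

## 3. The convexity theorem

The proof of (3) has three parts. We first bound the contribution of a single summand to the infeasibility of the sum, in terms of its size relative to the sum. We then show that these relative sizes total $O(\nu)$. Finally, we construct a convex measure of infeasibility whose truncated expectation is comparable to the risk.

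### 3.1. The contribution of one summand

Let $\Theta$ be a convex function on an open convex set $U\subseteq\mathbb E$, all of whose subgradients lie in $-K^*$. Let $\alpha\le\beta$ and $m\ge0$. Suppose that

$$\mathcal W=\{W\in U:\alpha\le\Theta(W)\le\beta\}$$

is closed in $\mathbb E$, and that

$$-\langle\xi,W\rangle\le m\qquad\text{for all }W\in\mathcal W,\ \xi\in\partial\Theta(W).\tag{7}$$

**Proposition 4.** *Let $0<\epsilon\le1/18$, $Y\in\mathcal L$, $Z\in\mathcal F_\epsilon$ and $\tau\ge0$, and suppose that*

$$\mathrm P(0\preceq Z\preceq\tau Y)\ge5/6.\tag{8}$$

*Define*

$$L(z)=\max_{\xi\in\partial\Theta(Y(z))}\langle\xi,Z(z)\rangle_+$$

*if $Y(z)\in\mathcal W$, and $L(z)=0$ otherwise. Then*

$$E[L]\le2\tau\epsilon\big(m+2(\beta-\alpha)\big).\tag{9}$$

*Proof.* The sets $Q=\{z:Z(z)\in K\}$ and $G=\{z:0\preceq Z(z)\preceq\tau Y(z)\}$ are closed and convex, and $G\subseteq Q$. The function $L$ vanishes on $Q$. It is locally bounded and upper semicontinuous, because $\mathcal W$ is closed and $\partial\Theta$ is locally bounded with closed graph on $U$. The function

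$$u=\mathbf 1_G-\frac13-\frac1{3\epsilon}\mathbf 1_{Q^c}$$

is also upper semicontinuous, and $E[u]\ge1/6$.

Condition $\mu$ on a ball so large that the integral of $u$ remains positive, and apply Proposition 2. Since the radius can then tend to infinity, it suffices to prove (9) for the measures $\pi$ of that proposition. For these, $\int u\,d\pi\ge0$ gives

$$\pi(G)\ge1/3,\qquad\pi(Q^c)\le2\epsilon.$$

A point mass is thus supported in $G$ and contributes zero.

Suppose that $\pi$ is supported on a segment. The part of the segment outside $Q$ consists of at most two end pieces. Consider one of them, with mass $\epsilon_1>0$. Parametrize the segment affinely by $s$, so that this piece is $(0,\bar s]$ and the farthest point of $G$ on the segment is $s=-\ell$. The density of $\pi$ is $\rho(s)=\rho_0e^{bs}$, and

$$\pi([-\ell,0])\ge1/3\ge3\epsilon_1.$$

An elementary calculation, given in Appendix B, yields

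$$\rho(s)\,s\Big(1+\frac s\ell\Big)\le2\epsilon_1\quad(0<s\le\bar s),\qquad\int_0^{\bar s}\frac s\ell\,\rho(s)\,ds\le\epsilon_1.\tag{10}$$

Write $Y_s,Z_s$ for the restrictions of $Y,Z$ to the segment, and $\dot Y$ for the derivative of $Y_s$. Since $\ell Z_s+sZ_{-\ell}=(\ell+s)Z_0\in K$, we have

$$Z_s\succeq-\frac s\ell Z_{-\ell}\succeq-\frac{\tau s}\ell Y_{-\ell}=-\frac{\tau s}\ell\big(Y_s-(s+\ell)\dot Y\big).$$

Let $Y_s\in\mathcal W$ and $\xi\in\partial\Theta(Y_s)$. Pairing the last inequality with $-\xi\in K^*$ and using (7), we obtain

$$\langle\xi,Z_s\rangle\le\tau\Big(\frac{ms}\ell+s\Big(1+\frac s\ell\Big)\langle\xi,\dot Y\rangle\Big).$$

The number $\langle\xi,\dot Y\rangle$ is a subgradient of the convex function $\theta(s)=\Theta(Y_s)$. Hence it equals $\theta'(s)$ for almost every $s$, whichever $\xi$ is chosen. By convexity, the points where $\theta'>0$ lie in one interval on which $\theta$ increases. Therefore

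$$\int\theta'(s)_+\,\mathbf 1\{\alpha\le\theta(s)\le\beta\}\,ds\le\beta-\alpha.$$

Together with (10), this bounds the integral of $L$ over the end piece by $\tau\epsilon_1(m+2(\beta-\alpha))$. The end pieces have total mass at most $2\epsilon$. □

### 3.2. Relative sizes of the summands

Call $Y\in\mathcal L$ a *reference map* if $Y(0)\in\operatorname{int}K$ and $p(Y)\le1/100$. Call $a\in\mathbb R$ *central* for $Y$ if

$$\mathrm P(F(Y)\le a)\ge1/4,\qquad\mathrm P(F(Y)<a)\le3/4.$$

A median of $F(Y)$ is central. Given such $Y$ and $a$, define

$$H=\big\{z:\ |F(Y(z))-a|\le5\nu,\ \ \langle\psi(Y(z)),Y(0)\rangle\le201N\nu\big\}.\tag{11}$$

Since $Y(0)$ is interior to $K$, the vector $\psi(Y(z))$ is bounded on $H$.

For the semidefinite cone, $\langle\psi(Y),Z\rangle=\operatorname{trace}(Y^{-1}Z)$. This is the leverage score familiar from spectral sparsification [24]. In our setting it can be negative, and the next result controls that possibility.

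**Proposition 5.** *Let $0<\nu\epsilon\le10^{-3}$, let $Y$ be a reference map, and let $a$ be central for $Y$. For every $Z\in\mathcal F_\epsilon$ there is $\tau\ge0$ such that (8) holds and*

$$E\big[\mathbf 1_H\min\{\langle\psi(Y),Z\rangle,\tau\}\big]\ge\tau/20.\tag{12}$$

*Proof.* We first show that $\mu(H)\ge0.95$. Let $w=\exp((a-F(Y))/\nu)$ and $t=e^{-5}$. By Proposition 3(c), $w$ is concave on the convex set $\{w>0\}$, whose measure is at least $0.99$. Hence

$$
\begin{aligned}
\{w>t\}&\supseteq(1-t)\{w>0\}+t\{w\ge1\},\\
\{w>1\}&\supseteq(1-t)\{w>0\}+t\{w\ge1/t\}.
\end{aligned}
$$

By (4),

$$\mathrm P(w>t)\ge0.99\cdot4^{-t}>0.98,\qquad\mathrm P(w\ge1/t)\le(0.75/0.99)^{1/t}<0.01.$$

So the first condition in (11) holds with probability at least $0.97$.

Next let $h=1/(200N)$. By Proposition 1(a), the vector

$$Y((1+h)\tilde z)=(1+h)Y(\tilde z)-hY(0)$$

lies in $K$ with probability at least $0.99e^{-0.01}>0.98$. Pairing it with $\psi(Y(\tilde z))$ gives $\langle\psi(Y(\tilde z)),Y(0)\rangle\le\nu(1+h)/h\le201N\nu$. Thus $\mu(H)\ge0.95$.

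Put $v=\langle\psi(Y),Z\rangle$ on $H$, and let $H_0=H\cap\{Z\in K\}$. Then $\mu(H_0)\ge0.949$ and $v\ge0$ on $H_0$. Let $\tau$ be the least number with $\mu(H_0\cap\{v\le\tau\})\ge5/6$. Proposition 3(b) gives (8), and the minimality of $\tau$ gives

$$\mu(H_0\cap\{v\ge\tau\})\ge0.949-5/6>1/10.$$

Apply Proposition 4 with $\Theta=F$, $[\alpha,\beta]=[a-5\nu,a+5\nu]$ and $m=\nu$. It gives

$$E[\mathbf 1_Hv_-]\le42\nu\epsilon\tau\le\tau/20.$$

The left side of (12) is therefore at least $\tau/10-\tau/20$. □

### 3.3. A convex measure of infeasibility

Different inequalities in a system may be violated on very different scales. The expected maximal violation then says little about the risk. Weights on the inequalities have been used to improve conditional value-at-risk approximations by Chen et al. [8]. We prove that, under log-concavity, some choice of weights brings all violations to a common scale.

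**Proposition 6.** *Let $\ell_1,\dots,\ell_k$ be affine functions on $\mathbb R^N$, and let $q=\mathrm P(\max_j\ell_j>0)$. There are weights $w_j\ge0$ such that $\Psi=\max_jw_j\ell_j$ satisfies*

$$E[\Psi_+]=q,\qquad E[\Psi_+^2]\le2q.$$

*In particular, $E[\Psi\,\mathbf 1\{0\le\Psi\le4\}]\ge q/2$.*

*Proof.* We may assume that $q>0$. Give weight zero to each $\ell_j$ with $\mathrm P(\ell_j>0)=0$. Do the same for all but one member of each group of positively proportional functions. We disregard these functions from now on.

Let $O=\{\max_j\ell_j>0\}$ and $\Psi_w=(\max_jw_j\ell_j)_+$. With the convention $\ln0=-\infty$, consider

$$J(w)=E\big[\mathbf 1_O(\ln\Psi_w-\Psi_w)\big],\qquad w\ge0.$$

The integrand is nonpositive, so Fatou's lemma shows that $J$ is upper semicontinuous. Its value at $(1,\dots,1)$ is finite, since each $\ell_j$ is integrable and either is constant or has a bounded density. From $\ln t\le t/2$ we get $J(w)\le-w_jE[(\ell_j)_+]/2$ for each $j$. Consequently $J$ attains a finite maximum at some $w$. At this maximizer, $\Psi_w>0$ almost everywhere on $O$.

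For $w_j>0$, let

$$O_j=\{z:\ell_j(z)>0,\ \ w_j\ell_j(z)\ge w_i\ell_i(z)\text{ for all }i\}.$$

These sets are convex, and they partition $O$ up to null sets. Replace $w_j$ by $e^tw_j$ and differentiate $J$ at $t=0$. For $|t|\le1$, the difference quotients of the integrand are dominated by $1+e\Psi_w$. Optimality therefore gives

$$E[\mathbf 1_{O_j}(1-\Psi_w)]=0.$$

If $\mu(O_j)>0$, then conditionally on $O_j$ the variable $\Psi_w=w_j\ell_j$ is nonnegative and log-concave, with mean one. Such a variable has second moment at most $2$ [2]. Summing over $j$ proves both moment statements. Finally, $E[\Psi\,\mathbf 1\{\Psi>4\}]\le E[\Psi_+^2]/4\le q/2$. □

### 3.4. The main result

**Theorem 1.** *Let $K$ satisfy Assumption 2. Let $Z_1,\dots,Z_M$ be random vectors in $\mathbb E$ with a log-concave joint distribution, and suppose that $\mathrm P(Z_j\notin K)\le\epsilon$ for every $j$. Then*

$$\mathrm P(Z_1+\dots+Z_M\notin K)\le640\,\nu\epsilon$$

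*whenever the right side is less than $1/100$. In particular, (3) always holds with $C=64000$.*

*Proof.* The case $\epsilon=0$ is clear, so assume that $0<640\nu\epsilon<1/100$. Normalizing the vector $(Z_1,\dots,Z_M)$ as in Section 2.1, we may regard each $Z_j$ as an element of $\mathcal F_\epsilon$. By Proposition 1(b), $Z_j(0)\in K$.

Fix $V\in\operatorname{int}K$ and $\delta>0$, and let $S=\sum_jZ_j+\delta V$. Then $S(0)\in\operatorname{int}K$. By the remarks after (6), there is $s\ge0$ such that $Y=S+sS(0)$ satisfies

$$p(Y)=\min\{p(S),1/100\}.$$

Thus $Y$ is a reference map. Moreover, $Y=\sum_{j=0}^MZ_j$, where $Z_0=\delta V+sS(0)$ is a constant in $K$ and so also belongs to $\mathcal F_\epsilon$.

Fix a central value for $Y$, and let $\tau_j$ be the number that Proposition 5 assigns to $Z_j$. Summing (12) and using Proposition 3(a), we find

$$\sum_{j=0}^M\tau_j\le20\,E\big[\mathbf 1_H\langle\psi(Y),Y\rangle\big]\le20\nu.\tag{13}$$

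Let $\phi_1,\phi_2,\dots$ be dense in $K^*$, and put $\ell_i=-\langle\phi_i,Y\rangle$. Then $q_k=\mathrm P(\max_{i\le k}\ell_i>0)$ increases to $p(Y)$. Fix $k$, take the weights of Proposition 6, and define

$$\Theta(W)=\max_{i\le k}\big(-w_i\langle\phi_i,W\rangle\big).$$

The subgradients of $\Theta$ lie in $-K^*$. By positive homogeneity, $\langle\xi,W\rangle=\Theta(W)$ for $\xi\in\partial\Theta(W)$. Hence (7) holds with $[\alpha,\beta]=[0,4]$ and $m=0$.

Let $L_j$ be the function of Proposition 4 for the summand $Z_j$. If $0\le\Theta(Y(z))\le4$ and $\xi\in\partial\Theta(Y(z))$, then

$$\Theta(Y(z))=\sum_j\langle\xi,Z_j(z)\rangle\le\sum_jL_j(z).$$

Take expectations. Proposition 6, (9) and (13) give

$$\frac{q_k}2\le\sum_jE[L_j]\le16\epsilon\sum_j\tau_j\le320\nu\epsilon.$$

Letting $k\to\infty$, we obtain $p(Y)\le640\nu\epsilon<1/100$. It follows that $p(S)=p(Y)$. Since $K$ is closed, $p(S)$ increases to $p(Z_1+\dots+Z_M)$ as $\delta$ decreases to zero. □

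**Corollary 1.**

**(a)** *If $\tilde z$ is log-concave and $K$ satisfies Assumption 2, every constraint of the form in (1) satisfies*

$$\mathcal X_\epsilon\subseteq\operatorname{conv}\mathcal X_\epsilon\subseteq\mathcal X_{C\nu\epsilon}.$$

**(b)** *Let $D\subseteq\mathbb R^d$ be any closed convex set. If jointly log-concave random vectors each miss $D$ with probability at most $\epsilon$, then every fixed convex combination of them misses $D$ with probability at most $C(d+1)\epsilon$.*

*Proof.* (a) For a convex combination $\sum_j\lambda_jx_j$ of points of $\mathcal X_\epsilon$, apply Theorem 1 to $Z_j=\lambda_j\mathcal A(x_j,\tilde z)$.

(b) We may assume that $\epsilon<1$. Append a coordinate equal to one, and pass to the closed cone generated by $D\times\{1\}$. A log-concave vector that lies in a subspace with positive probability lies in it almost surely. We may therefore restrict to the span of the cone and then factor out its lineality space. The resulting cone is either trivial or proper of dimension at most $d+1$. In the second case, apply Theorem 1 with the barrier of [11]. □

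*Remark 1.* Some distributional assumption is necessary, even for $K=\mathbb R_+$. Partition the sample space into events $E_1,\dots,E_M$ of equal probability, and let $Z_j=1-(M+1)\mathbf 1_{E_j}$. Each $Z_j$ has risk $1/M$, yet their sum is always $-1$.

*Remark 2.* For standard normal $\tilde z$, Corollary 1 also bounds conservatism in terms of the size of the perturbations. Let $\Phi$ be the normal distribution function. If a convex set $A$ has measure at least $\Phi(b)$ with $b>0$, then $tA$ has measure at least $\Phi(tb)$ for $t\ge1$ [15]. For $\epsilon<1/2$, the convex set $\operatorname{conv}\mathcal X_{\epsilon/(C\nu)}$ is safe at level $\epsilon$. It contains every solution that is safe at level $\epsilon$ when $\tilde z$ is multiplied by

$$\Phi^{-1}\big(1-\epsilon/(C\nu)\big)\big/\Phi^{-1}(1-\epsilon).$$

For fixed $\nu$, this factor tends to one as $\epsilon\to0$, uniformly in $n$, $N$ and the data.

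## 4. Tractability

Proposition 6 may involve exponentially many inequalities. To obtain an algorithm, we replace it by a search over $O(\ln(N/\epsilon))$ scales of violation.

We work under Assumptions 1 and 2, with exact real arithmetic and a known point $V^0\in\operatorname{int}K$. We assume oracles that

- draw independent samples of $\tilde z$;
- evaluate $F$ and $\nabla F$; and
- evaluate $f_V(W)$ and return a minimizer in (5), chosen measurably.

For the cones of Table 1, the last two oracles amount to explicit formulas or eigenvalue computations.

### 4.1. A separation procedure

**Proposition 7.** *There are an absolute constant $C_1$ and a randomized procedure with the following properties. Given $S\in\mathcal L$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$, it either accepts $S$ or returns a linear functional $\Lambda$ on $\mathcal L$ with $\Lambda(S)\le0<\Lambda(V^0)$. Moreover:*

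**(a)** *If $p(S)>C_1\nu\epsilon\ln(N/\epsilon)$, it accepts with probability at most $\delta$.*

**(b)** *For each fixed $Z\in\mathcal F_\epsilon$, it returns a functional with $\Lambda(Z)<0$ with probability at most $\delta$.*

**(c)** *The number of operations and oracle calls is polynomial in $N$, $\dim\mathbb E$, $\nu$, $1/\epsilon$ and $1/\delta$.*

*Proof.* Let $s_j=2^j\epsilon/N$, and let $J$ be the least index with $s_J\ge5\sqrt{N/\epsilon}$. Then $1\le J=O(\ln(N/\epsilon))$. Put

$$\bar\epsilon=5\epsilon+282J\nu\epsilon,$$

and choose $C_1$ so that always $C_1\nu\epsilon\ln(N/\epsilon)\ge100\bar\epsilon$. If $\bar\epsilon>1/100$, we accept, since (a) is then vacuous. Otherwise $\nu\epsilon\le10^{-3}$, and we proceed in three steps.

*Step 1: cuts near the origin.* If $S(0)\notin\operatorname{int}K$, the oracle for $f_{V^0}$ provides a nonzero $\phi\in K^*$ with $\langle\phi,S(0)\rangle\le0$. Return $\Lambda(Z)=\langle\phi,Z(0)\rangle$.

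Otherwise define

$$g(z)=-f_{S(0)}(S(z))=\min\{s:S(z)+sS(0)\in K\},$$

and draw a batch of samples. Suppose that some sample $z$ has $\|z\|\le\sqrt{N/\epsilon}$ and $g(z)>s_J$. By (6), the point $y=z/(1+s_J)$ has $\|y\|\le1/5$ and $S(y)\notin K$. Return $\Lambda(Z)=\langle\phi,Z(y)\rangle$, where $\phi\in K^*$ satisfies $\langle\phi,S(y)\rangle<0$.

By Proposition 1(b), both kinds of functional are nonnegative on all of $\mathcal F_\epsilon$.

*Step 2: selection of a scale.* Let $p_j=\mathrm P(g>s_j)$, and let $\hat p_j$ be the corresponding frequency in the batch. Take the batch large enough that, with probability at least $1-\delta/3$, all these frequencies and that of $\{\|z\|>\sqrt{N/\epsilon}\}$ are within $\epsilon$ of their expectations. A polynomial size suffices. We argue on this event.

Since $\mathrm P(\|\tilde z\|>\sqrt{N/\epsilon})\le\epsilon$ and Step 1 returned nothing, $\hat p_J\le2\epsilon$. If $\hat p_j-\hat p_{j+1}<282\nu\epsilon$ for every $0\le j<J$, accept. In that case Proposition 1(a) gives

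$$p(S)\le p_0+2Ns_0\le\bar\epsilon.$$

Otherwise take the largest $j<J$ with $\hat p_j-\hat p_{j+1}\ge282\nu\epsilon$, and set

$$V=s_jS(0),\qquad Y=S+2V,\qquad B=\{z:s_j<g(z)\le s_{j+1}\}.$$

Then $\mu(B)\ge280\nu\epsilon$ and $p(Y)=p_{j+1}\le\bar\epsilon$. Hence $Y$ is a reference map.

*Step 3: the cut.* Let $a$ be a median of $F(Y)$ over a second batch, and accept if $a=+\infty$. For a batch of polynomial size, $a$ is finite and central with probability at least $1-\delta/3$. We assume that this event also occurs, and define $H$ by (11).

Let $\phi(z)$ be the minimizer in (5) for $f_V(S(z))$, and put

$$\lambda_z(Z)=\mathbf 1_B(z)\langle\phi(z),Z(z)\rangle+140\epsilon\,\mathbf 1_H(z)\langle\psi(Y(z)),Z(z)\rangle.\tag{14}$$

Let $\Lambda$ be the average of $\lambda_z$ over a third batch. Return $\Lambda$ if $\Lambda(S)<0$, and accept otherwise. All coefficient vectors in (14) belong to $K^*$, and a returned functional is nonzero. Hence $\Lambda(V^0)>0$.

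On $B$ we have $\langle\phi(z),S(z)\rangle=-g(z)/s_j<-1$. On $H$ we have $\langle\psi(Y),S\rangle\le\langle\psi(Y),Y\rangle=\nu$. Therefore

$$\lambda_z(S)\le-\mathbf 1_B(z)+140\nu\epsilon.$$

The right side is bounded and has mean at most $-140\nu\epsilon$. By Chebyshev's inequality, a polynomial batch gives $\Lambda(S)<0$ with probability at least $1-\delta/3$. This proves (a).

For (b), fix $Z\in\mathcal F_\epsilon$ and take $\tau$ from Proposition 5. We have $\lambda_z(Z)\ge T(z)$, where

$$T=140\epsilon\,\mathbf 1_H\min\{\langle\psi(Y),Z\rangle,\tau\}-\mathbf 1_B\langle\phi,Z\rangle_-.$$

Let $\Theta=-f_V$. For $z\in B$, we have $\Theta(Y(z))\in(-1,0]$ and $-\phi(z)\in\partial\Theta(Y(z))$. By homogeneity, (7) holds with $[\alpha,\beta]=[-1,0]$ and $m=1$. Thus (9) and (12) give

$$E[T]\ge7\tau\epsilon-6\tau\epsilon=\tau\epsilon.$$

It remains to bound the variance. By (8) and Proposition 1(b), $0\preceq Z(y)\preceq\tau Y(y)$ whenever $\|y\|\le1/5$. For $z\ne0$ and $y=z/(5\|z\|)$, it follows that

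$$Z(z)=Z(0)+5\|z\|\big(Z(y)-Z(0)\big)\succeq-5\tau\|z\|\,Y(0).$$

Now $\langle\phi(z),Y(0)\rangle=2+1/s_j\le2+N/\epsilon$, and $\langle\psi(Y(z)),Y(0)\rangle\le201N\nu$ on $H$. Since $E\|\tilde z\|^2=N$, the second moment of $T$ is at most $\tau^2$ times a fixed polynomial in $N$, $\nu$ and $1/\epsilon$.

If $\tau=0$, then $T=0$ almost surely. If $\tau>0$, apply Chebyshev's inequality to $T/\tau$. In both cases a polynomial batch size, independent of $Z$, gives $\Lambda(Z)\ge0$ with probability at least $1-\delta/3$. This proves (b), and (c) follows from the batch sizes. □

### 4.2. Optimization

We return to Problem (1). Suppose that each $K_i$ satisfies Assumption 2 with parameter $\nu_i$, and comes with the oracles above and an interior point $V_i^0$. Suppose also that $X$ is compact and convex and is given by a separation oracle.

Let $R\ge2$ be a known number with the following properties. The set $X$ contains a ball of radius $1/R$ and lies in $\{\|x\|\le R\}$; the objective satisfies $\|c\|\le R$; and, for all $i,x,y,z$,

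$$\|\mathcal A_i(x,z)-\mathcal A_i(y,z)\|_{K_i,V_i^0}\le R\,\|x-y\|\,(1+\|z\|).\tag{15}$$

**Theorem 2.** *Under these conditions and Assumption 1, suppose that $0<\epsilon_i\le1/4$ and that Problem (1) is feasible, with optimal value $\mathrm{Opt}$. Given $\eta,\delta\in(0,1)$, a randomized algorithm returns, with probability at least $1-\delta$, a point $\hat x\in X$ such that $c'\hat x\ge\mathrm{Opt}-\eta$ and*

$$\mathrm P\big(\mathcal A_i(\hat x,\tilde z)+\eta V_i^0\notin K_i\big)\le2C_1\nu_i\epsilon_i\ln(N/\epsilon_i),\qquad i\in I.\tag{16}$$

*The number of arithmetic operations and oracle calls is polynomial in $n$, $N$, $|I|$, the dimensions and parameters of the cones, $\max_i1/\epsilon_i$, $1/\delta$ and $\ln(R/\eta)$.*

*Proof.* Risk is lower semicontinuous in $x$, so an optimal solution $x^*$ exists. Let

$$r=\frac{\eta}{2R\big(1+\sqrt{N/\min_i\epsilon_i}\big)}.$$

Contracting $X$ towards $x^*$ shows that $X\cap\{\|x-x^*\|\le r\}$ contains a ball of radius $r/(2R^2)$. Fix a regular simplex $\Delta$ inscribed in that ball. The simplex is used only in the analysis. Its points have objective value at least $\mathrm{Opt}-\eta$. By (15) and Markov's inequality, for each vertex $v$ of $\Delta$ the map

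$$Z_{i,v}=\mathcal A_i(v,\cdot)+\tfrac\eta2V_i^0$$

has risk at most $2\epsilon_i$.

Run the ellipsoid method (see [3]) from the ball of radius $R$. If the center $x$ lies outside $X$, cut with the separation oracle. Otherwise apply Proposition 7, at level $2\epsilon_i$, to each map $\mathcal A_i(x,\cdot)+\eta V_i^0$. There are two cases.

- If all calls accept, record $x$ and keep the half-space $\{y:c'y\ge c'x\}$.
- If the call for constraint $i$ returns $\Lambda$, keep the points $y$ at which the affine function $\Lambda(\mathcal A_i(y,\cdot)+\eta V_i^0)$ is at least its value at $x$.

Stop if a cut has zero normal, or when the volume of the ellipsoid falls below that of $\Delta$. This takes $O(n^2\ln(nR/r))$ iterations. Return the best recorded point.

The maps $Z_{i,v}$ are fixed in advance, and each call uses fresh samples. We can therefore choose the confidence parameter of each call so that, with probability at least $1-\delta$, two things hold throughout the run. First, every recorded point satisfies (16). Second, every functional returned for constraint $i$ is nonnegative on all the maps $Z_{i,v}$.

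On this event, the affine function defining a constraint cut is positive on $\Delta$, because $\Lambda(V_i^0)>0$. It is nonpositive at the center. So the cut has nonzero normal and retains $\Delta$.

A zero normal can thus occur only when $c=0$ and a point has been recorded, in which case we are done. Otherwise the volume bound shows that some $y\in\Delta$ was removed, necessarily by an objective cut. The point recorded at that iteration has value at least $c'y\ge\mathrm{Opt}-\eta$. □

## 5. Lower bounds

Call $K$ *standard* if it is a product of nonnegative orthants, second order cones of dimension at least two and semidefinite cones. Let $\nu$ be its parameter from Table 1. There are rational vectors $P_1,\dots,P_\nu$ such that

$$\sum_jt_jP_j\in K\iff t\ge0,\qquad V^0:=\sum_jP_j\in\operatorname{int}K.\tag{17}$$

In an orthant factor we use the unit vectors. In a second order factor we use $(\pm e_1,1)$, and in a semidefinite factor the matrices $e_je_j'$.

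**Proposition 8.** *For every standard cone and every $\epsilon\in(0,1/2)$, there are jointly normal vectors $Z_1,\dots,Z_\nu$, each of risk $\epsilon$, whose sum has risk*

$$1-(1-\epsilon)^\nu\ge(1-e^{-1})\min\{1,\nu\epsilon\}.$$

*Proof.* Let $\tilde z\sim\mathcal N(0,I_\nu)$, $\Omega=\Phi^{-1}(1-\epsilon)$ and $Z_j=(1-\tilde z_j/\Omega)P_j$. By (17), the sum lies in $K$ exactly when $\tilde z_j\le\Omega$ for all $j$. □

For standard cones, Theorem 1 is therefore sharp up to its constant. The next result shows that nonconvex methods face the same obstacle. Its complexity statement refers to the usual bit model.

**Theorem 3.** *Fix a standard cone $K$ with $\nu\ge2$, a number $\epsilon\in(0,1/2)$ and a number $\epsilon'<1-(1-\epsilon)^\nu$. Consider instances of (1) with rational data in which $X$ is a polytope, $\tilde z\sim\mathcal N(0,I_\nu)$ and every cone equals $K$. There is a constant $\eta>0$ for which it is NP-hard to distinguish the following cases:*

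**(a)** *Some $x\in X$ has risk at most $\epsilon$ in every constraint.*

**(b)** *Every $x\in X$ has $\mathrm P(\mathcal A_i(x,\tilde z)+\eta V^0\notin K)>\epsilon'$ for some $i$.*

*Proof.* We use the following consequence of the PCP theorem and parallel repetition [1, 22]. Consider graphs without isolated vertices in which each edge carries a set of allowed pairs of labels. For a suitable fixed alphabet of size $k\ge\nu$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\nu^{-2}$ of them.

Given such an instance, let $X$ consist of a probability vector $(x_{v,a})_a$ on the labels of each vertex $v$, together with a probability vector on the allowed pairs of each edge. The marginals of each edge vector must equal the vectors of its endpoints.

Choose rational $\Omega,\eta>0$ with

$$1-\Phi(\Omega)\le\epsilon,\qquad1-\Phi\big(\Omega(1+\eta k^2)\big)^\nu>\epsilon'.$$

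For each vertex $v$ and each set of $\nu$ distinct labels $a_1,\dots,a_\nu$, introduce a chance constraint with slack

$$\sum_{j=1}^\nu x_{v,a_j}\,(1-\tilde z_j/\Omega)\,P_j.$$

A labeling that satisfies all edges gives an integral point of $X$. In each constraint at most one coefficient $x_{v,a_j}$ is then nonzero, so (a) holds.

Now suppose that (b) fails at some point of $X$, and let $L_v=\{a:x_{v,a}\ge k^{-2}\}$. If $L_v$ contained $\nu$ labels, the corresponding slack plus $\eta V^0$ would leave $K$ whenever some $\tilde z_j>\Omega(1+\eta k^2)$. This event has probability greater than $\epsilon'$, so $|L_v|<\nu$.

Every edge $uv$ has an allowed pair of weight at least $k^{-2}$, and that pair lies in $L_u\times L_v$. Choosing labels independently and uniformly from the lists satisfies each edge with probability at least $\nu^{-2}$. Hence (b) holds whenever every labeling satisfies less than this fraction of the edges. □

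## 6. Conclusions

For conic chance constraints with jointly log-concave data, we have answered the two questions of the introduction as follows.

**(a)** Convexification increases the risk by at most a constant times the barrier parameter of the cone. The numbers of decision variables and random parameters play no role. For standard cones this order is optimal, already for normal data.

**(b)** The same factor, multiplied by $\ln(N/\epsilon)$, is achieved up to a small tolerance by a randomized cutting plane algorithm in the oracle model of Section 4. For fixed standard cones, improving on the factor $(1-(1-\epsilon)^\nu)/\epsilon$ is NP-hard.

The constants have not been optimized. Unlike the counterpart of [5], the algorithm is not a single conic program, and its running time is polynomial in $1/\epsilon$ rather than in $\ln(1/\epsilon)$. We do not know whether the logarithm in (16) can be removed for general cones.

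## A. Proofs of Propositions 1 and 3

*Proposition 1.* (a) Let $\rho$ be the density of $\tilde z$. Since the mean is zero, $\sup\rho\le e^N\rho(0)$ by a theorem of Fradelizi [9]. Log-concavity gives

$$\rho((1+t)z)\le\rho(z)\big(\rho(z)/\rho(0)\big)^t\le e^{Nt}\rho(z).$$

The Jacobian of the dilation is $(1+t)^N\le e^{Nt}$.

(b) Suppose that a closed convex set omits a point of norm at most $1/5$. Then it lies in $\{z:u'z<1/5\}$ for some unit vector $u$. The variable $u'\tilde z$ is log-concave with mean zero and variance one. Its density is therefore at most one, and it is nonnegative with probability at least $1/e$ [17, Lemmas 5.4 and 5.5]. So the set has measure at most $1-1/e+1/5<5/6$. □

*Proposition 3.* Part (a) is a standard property of logarithmically homogeneous barriers [20].

For (b), take a nonzero $W\in K$, and put $h(s)=F(V+sW)$ and $r=\sqrt{h''(0)}$. Since $K$ is pointed, $r>0$. By (a), $h'(s)\le0$ for $s\ge0$. Self-concordance gives $h''(s)\ge r^2/(1+sr)^2$. Integrating over $[0,\infty)$, we obtain $\langle\psi(V),W\rangle=-h'(0)\ge r$. The Dikin ellipsoid at $V$ lies in $K$, so $V-W/r\in K$. Hence $W\preceq rV\preceq\langle\psi(V),W\rangle V$.

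For (c), the function $\exp(-F/\nu)$ is positive, quasiconcave and homogeneous of degree one on $\operatorname{int}K$. It is therefore concave. □

## B. Proof of (10)

Recall that $\rho(s)=\rho_0e^{bs}$, that $\epsilon_1=\pi((0,\bar s])$ and that $\pi([-\ell,0])\ge3\epsilon_1$.

*Case $b\ge0$.* We have $\rho_0\ell\ge3\epsilon_1\ge3\rho_0\bar s$. Thus $\bar s\le\ell/3$, which gives the second inequality in (10). If $b>0$, then

$$\rho_0/b\ge3\epsilon_1=3\rho_0(e^{b\bar s}-1)/b.$$

Hence $e^{b\bar s}\le4/3$, and this also holds for $b=0$. Consequently $\rho(s)s(1+s/\ell)\le(16/9)\rho_0\bar s\le2\epsilon_1$.

*Case $b<0$ and $\bar s\le\ell$.* The density decreases, so $\rho(s)s\le\epsilon_1$. Both inequalities follow from $s/\ell\le1$.

*Case $b<0$ and $\bar s>\ell$.* Here

$$3\epsilon_1\le\pi([-\ell,0])=e^{|b|\ell}\pi([0,\ell])\le e^{|b|\ell}\epsilon_1,$$

so $|b|\ell\ge1$. With $y=|b|s\ge s/\ell$, we obtain

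$$\epsilon_1\ge\pi([0,s])=\rho(s)s\,\frac{e^y-1}y\ge\rho(s)s\Big(1+\frac y2\Big)\ge\frac12\rho(s)s\Big(1+\frac s\ell\Big).$$

Finally, the conditional mean of $s$ on $(0,\bar s]$ is at most $1/|b|\le\ell$. □
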